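# A short proof of superlinear convergence for a minimum effort problem for the wave equation

Claude

*Autonomous unpublished manuscript*

**Abstract** Kröner and Kunisch proved that a semi-smooth Newton method for a regularized minimum effort problem for the wave equation converges locally superlinearly, provided that the optimal control bound is positive. We give a short proof of this theorem for the same iteration and in the same norm. The error after a Newton step is determined by a coercive system of two equations, so one application of the Lax–Milgram lemma shows that the step exists, is unique and is stable. The argument requires neither the restriction to at most four space dimensions nor the compatibility conditions on the initial iterate in the original statement.

**Keywords** Minimum effort control · wave equation · semi-smooth Newton methods · superlinear convergence

## 1 Introduction

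This paper concerns the Newton iteration for a regularized minimum effort problem. Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded domain with nonempty open subsets $\omega_o,\omega_c$, and let $Q=(0,T)\times\Omega$ with $T>0$. For $\alpha,\beta>0$, $z\in L^2(Q)$ and $y_0\in H_0^1(\Omega)\times L^2(\Omega)$ the problem reads

$$
\begin{cases}
\displaystyle\min_{(y,u,c)\in X\times L^\infty(Q)\times[0,\infty)}\ \frac12\|\mathbf Cy-z\|_{L^2(Q)}^2+\frac{\beta c}{2}\|u\|_{L^2(Q)}^2+\frac\alpha2c^2,\\[3mm]
\text{subject to}\quad \mathbf Ay=c\,\mathbf Bu,\qquad y(0)=y_0,\qquad \|u\|_{L^\infty(Q)}\le1 .
\end{cases}\tag{$P_{\rm reg}$}
$$

Here $\mathbf A$ is the Dirichlet wave operator in first order form on the state space $X$, the operator $\mathbf B$ applies a force on $\omega_c$, and $\mathbf C$ observes the displacement on $\omega_o$. The number $c$ bounds the amplitude of the force $cu$. Thus $\beta=0$ corresponds to $L^\infty$ control costs.

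Semi-smooth Newton methods for minimum effort problems were developed by Ito and Kunisch [5] for ordinary differential equations and by Clason, Ito, and Kunisch [2] for elliptic equations. Problem $(P_{\rm reg})$, the iteration studied below, and its local superlinear convergence are due to Kröner and Kunisch [6, Theorem 5.1]. They assume that the optimal $c$ is positive, that $d\le4$, and that the initial iterate satisfies three compatibility conditions.

Their proof, the only one known to us, inverts the Newton derivative on its range. One auxiliary control problem gives injectivity, a second gives solvability of the Newton equation, and a separate energy argument bounds the inverse on a subspace. The residuals are then shown to stay in that subspace. Differentiability theorems for superposition operators and the abstract convergence theory in [4] complete the argument.

We write the Newton equation as an equation for the new error. Its right-hand side consists of one number and one function in $L^2(Q)$, both explicit and both of smaller order than the old error. As unknowns we take the error of the observation and the error of $c$. Their coupling is skew-symmetric, so the system is coercive. This single observation replaces the two auxiliary problems, the separate bound for the inverse, and the analysis of the range. The results used from elsewhere are well-posedness of the linear wave equation, the Sobolev embedding, and the Lax–Milgram lemma. We keep the assumption that the optimal $c$ is positive, but allow every dimension and every initial iterate close enough to the solution.

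The ingredients have precedents. The cancellation behind the coercivity also underlies the energy argument in [6, Section 8.1]. For strongly convex control problems, taking the tracking residual or the state as the unknown is known to give Newton operators of the form identity plus a nonnegative operator; see D. Wachsmuth [10], the references there, and Christof and G. Wachsmuth [1]. We adapt this device to an iteration in which $c$ is an independent unknown. The remainder is estimated by Hölder's inequality on a set of small measure. This is the norm gap argument of Hintermüller, Ito, and Kunisch [3] and Ulbrich [9], see also Schiela [8], and we carry it out in full.

Section 2 collects facts on the wave equation. Section 3 recalls the optimality system. Section 4 contains the Newton method and the convergence proof.

## 2 Preliminaries

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of $L^2(Q)$, and abbreviate $L^2(0,T;V)$ and $H^m(0,T;V)$ by $L^2(V)$ and $H^m(V)$. The spaces are those of [6]:

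$$
\begin{aligned}
Y^1&=H_0^1(\Omega)\times L^2(\Omega), & Y^0&=L^2(\Omega)\times H^{-1}(\Omega),\\
P^1&=L^2(\Omega)\times H_0^1(\Omega), & P^0&=H^{-1}(\Omega)\times L^2(\Omega),\\
X&=L^2(Y^1)\cap H^1(Y^0), & Y_0^*&=\{p\in L^2(P^1)\cap H^1(P^0)\mid p(T)=0\}.
\end{aligned}
$$

They contain the Dirichlet boundary conditions. Products and intersections carry the sum of the norms. For $y\in X$, $p\in Y_0^*$ and $w,\xi\in L^2(Q)$ let

$$
\begin{aligned}
\mathbf Ay&=(\partial_ty_1-y_2,\ \partial_ty_2-\Delta y_1), & \mathbf Bw&=(0,\chi_{\omega_c}w), & \mathbf Cy&=\chi_{\omega_o}y_1,\\
\mathbf A^*p&=(-\partial_tp_1-\Delta p_2,\ -\partial_tp_2-p_1), & \mathbf B^*p&=\chi_{\omega_c}p_2, & \mathbf C^*\xi&=(\chi_{\omega_o}\xi,0),
\end{aligned}
$$

where $\chi$ denotes a characteristic function. In [6], $\mathbf B$ and $\mathbf C$ are called $\mathbf B_{\omega_c}$ and $\mathbf C_{\omega_o}$. The letter $K$ stands for constants which may depend on the data and on the solution under consideration, but not on the iterates.

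For $f\in L^2(Q)$ and initial values $(v(0),\partial_tv(0))\in Y^1$, the equation $\partial_t^2v-\Delta v=f$ has exactly one solution

$$
v\in L^2(H_0^1(\Omega))\cap H^1(L^2(\Omega))\cap H^2(H^{-1}(\Omega)),
$$

and it depends continuously on the data [7, Chapter 3, Section 8]. We apply this forward in time with $y=(v,\partial_tv)$ and backward in time with $p=(-\partial_tv,v)$. This gives bounded linear operators $\mathbf S\colon L^2(Q)\to X$ and $\mathbf P\colon L^2(Q)\to Y_0^*$ such that, for $y\in X$ and $p\in Y_0^*$,

$$
y=\mathbf Sw\iff \mathbf Ay=\mathbf Bw,\ y(0)=0,\qquad\qquad p=\mathbf P\xi\iff\mathbf A^*p=\mathbf C^*\xi. \tag{2.1}
$$

The control-to-observation map on $L^2(Q)$ and its adjoint are

$$
\mathbf M=\mathbf C\mathbf S,\qquad \mathbf M^*=\mathbf B^*\mathbf P. \tag{2.2}
$$

To check the second formula, expand $v=(\mathbf Sw)_1$ and $\phi=(\mathbf P\xi)_2$ in orthonormal Dirichlet eigenfunctions of $-\Delta$ with eigenvalues $\lambda_j$. The coefficients lie in $H^2(0,T)$ and satisfy $v_j(0)=v_j'(0)=\phi_j(T)=\phi_j'(T)=0$. Hence $\int_0^T(v_j''+\lambda_jv_j)\phi_j\,dt=\int_0^Tv_j(\phi_j''+\lambda_j\phi_j)\,dt$, and summation over $j$ gives $(\chi_{\omega_c}w,\phi)=(v,\chi_{\omega_o}\xi)$.

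Finally, let $p\in Y_0^*$ and extend $p_2$ by zero to a spatial cube containing $\overline\Omega$. The extension is an $H^1$ function on a box in $\mathbb R^{d+1}$, where $H^1$ embeds into $L^{2+4/d}$. By Hölder's inequality,

$$
\|\mathbf B^*p\|_{L^2(E)}\le K\operatorname{meas}(E)^{1/(d+2)}\,\|p\|_{Y_0^*}\qquad\text{for all measurable }E\subset Q. \tag{2.3}
$$

## 3 The regularized minimum effort problem

For $a\in\mathbb R$ and $q\in L^2(Q)$ define

$$
\operatorname{sgn}_\beta(a)=\max\{-1,\min\{1,a/\beta\}\},\qquad
|a|_\beta=\begin{cases}a^2/(2\beta),&|a|\le\beta,\\ |a|-\beta/2,&|a|>\beta,\end{cases}\qquad
\|q\|_{L^1_\beta}=\int_Q|q|_\beta .
$$

The derivative of $|\cdot|_\beta$ is $\operatorname{sgn}_\beta$, which is nondecreasing with Lipschitz constant $1/\beta$. Set

$$
W^{\mathbb R}=X\times Y_0^*\times\mathbb R,\qquad W=\{(y,p,c)\in W^{\mathbb R}\mid c>0\}.
$$

The optimality system of [6] is $\mathbf T(x)=0$, where for $x=(y,p,c)\in W$

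$$
\mathbf T(x)=\begin{pmatrix}
\mathbf A^*p+\mathbf C^*(\mathbf Cy-z)\\
\alpha c-\|\mathbf B^*p\|_{L^1_\beta}\\
\mathbf Ay-c\,\mathbf B\operatorname{sgn}_\beta(\mathbf B^*p)\\
y(0)-y_0
\end{pmatrix}\in L^2(P^0)\times\mathbb R\times L^2(Y^0)\times Y^0. \tag{3.1}
$$

The norm of the target space will play no role.

For completeness we recall the derivation. Let $(y^*,u^*,c^*)$ solve $(P_{\rm reg})$ with $c^*>0$, and put $p^*=\mathbf P(z-\mathbf Cy^*)$ and $q^*=\mathbf B^*p^*$. The state belonging to $(u,c)$ is $y^*+\mathbf S(cu-c^*u^*)$. By (2.2), the first order conditions in $u$ and $c$ are therefore

$$
c^*(\beta u^*-q^*,u-u^*)\ge0\quad\text{whenever }\|u\|_{L^\infty(Q)}\le1,\qquad\quad
\alpha c^*=(q^*,u^*)-\frac\beta2\|u^*\|^2 .
$$

The first gives $u^*=\operatorname{sgn}_\beta(q^*)$, and then the second becomes $\alpha c^*=\|q^*\|_{L^1_\beta}$. So $x^*=(y^*,p^*,c^*)\in W$ is a zero of $\mathbf T$. No other property of $x^*$ is used below.

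## 4 Semi-smooth Newton method

With a point $x=(y,p,c)\in W$ we associate the functions

$$
q=\mathbf B^*p,\qquad s=\operatorname{sgn}_\beta(q),\qquad D=\beta^{-1}\chi_{\{|q|\le\beta\}} .
$$

They satisfy $|s|\le1$ and $0\le D\le1/\beta$. The method of [6, (5.8), (5.11), (5.12)] is

$$
\mathbf T'(x^k)(x^{k+1}-x^k)=-\mathbf T(x^k),\qquad k=0,1,\dots, \tag{4.1}
$$

where, for $(\delta y,\delta p,\delta c)\in W^{\mathbb R}$,

$$
\mathbf T'(x)(\delta y,\delta p,\delta c)=\begin{pmatrix}
\mathbf A^*\delta p+\mathbf C^*\mathbf C\,\delta y\\
\alpha\,\delta c-(s,\mathbf B^*\delta p)\\
\mathbf A\,\delta y-\mathbf B(\delta c\,s+cD\,\mathbf B^*\delta p)\\
\delta y(0)
\end{pmatrix}. \tag{4.2}
$$

Fix a zero $x^*=(y^*,p^*,c^*)\in W$ of $\mathbf T$, with associated functions $q^*$ and $s^*$. At each point of $Q$, let $\theta$ be the distance from $q^*$ to the nearest kink of $\operatorname{sgn}_\beta$ other than $q^*$ itself. That is, $\theta=\big||q^*|-\beta\big|$ where $|q^*|\ne\beta$, and $\theta=2\beta$ elsewhere. Since $\theta>0$ and $Q$ has finite measure, the nondecreasing function

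$$
\eta(\varepsilon)=\big(\varepsilon+\operatorname{meas}\{\theta^2\le\varepsilon\}\big)^{1/(d+2)}
$$

tends to zero as $\varepsilon\to0$.

We first compute and estimate the linearization error.

**Lemma 4.1** *Let $x\in W$ and $\varepsilon=\|x-x^*\|_{W^{\mathbb R}}\le1$. Then*

$$
\mathbf T'(x)(x-x^*)-\mathbf T(x)=(0,\rho,\mathbf Br,0)
$$

*with $\rho\in\mathbb R$ and $r\in L^2(Q)$ satisfying $|\rho|+\|r\|\le K\eta(\varepsilon)\,\varepsilon$.*

*Proof* We may assume $\varepsilon>0$. Put $h=q-q^*$, so that $\|h\|\le\varepsilon$, and add $\mathbf T(x^*)=0$ to the left-hand side. All affine terms cancel, which leaves the asserted form with

$$
\rho=\|q\|_{L^1_\beta}-\|q^*\|_{L^1_\beta}-(s,h),\qquad r=c^*(s-s^*-Dh)-(c-c^*)Dh .
$$

Taylor's formula gives $|\rho|\le\varepsilon^2/(2\beta)$, and we have $\|(c-c^*)Dh\|\le\varepsilon^2/\beta$. As $\varepsilon\le\eta(\varepsilon)$, only $s-s^*-Dh$ remains to be estimated.

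Where $0<|h|<\theta$, the closed segment from $q^*$ to $q$ contains no kink except possibly $q^*$. So $\operatorname{sgn}_\beta$ is affine on this segment with slope $D$. Hence $s-s^*-Dh$ vanishes outside $E=\{|h|\ge\theta\}$. On $E$ its modulus is at most $|h|/\beta$, because $(s-s^*)/h$ and $D$ both lie in $[0,1/\beta]$.

Now $E\subset\{\theta^2\le\varepsilon\}\cup\{h^2>\varepsilon\}$, and the last set has measure at most $\|h\|^2/\varepsilon\le\varepsilon$. Therefore (2.3), applied to $p-p^*$, yields

$$
\|s-s^*-Dh\|\le\beta^{-1}\|h\|_{L^2(E)}\le K\eta(\varepsilon)\,\varepsilon.\qquad\square
$$

Next we solve the linearized system for right-hand sides of this form. We use the Lax–Milgram lemma: a bounded, not necessarily symmetric, linear operator $L$ on a real Hilbert space $H$ with $(Lv,v)_H\ge m\|v\|_H^2$ for some $m>0$ is bijective, and its inverse has norm at most $1/m$.

**Lemma 4.2** *For $x=(y,p,c)\in W$, $\rho\in\mathbb R$ and $r\in L^2(Q)$, the equation*

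$$
\mathbf T'(x)e=(0,\rho,\mathbf Br,0) \tag{4.3}
$$

*has exactly one solution $e\in W^{\mathbb R}$. It satisfies $\|e\|_{W^{\mathbb R}}\le K(1+c)(|\rho|+\|r\|)$ with $K$ independent of $x$, $\rho$ and $r$.*

*Proof* Write $e=(e_y,e_p,\gamma)$ and introduce the additional unknown $\xi=-\mathbf Ce_y\in L^2(Q)$. By (2.1) and (2.2), the first, third and fourth rows of (4.3) are equivalent to

$$
e_p=\mathbf P\xi,\qquad e_y=\mathbf S(\gamma s+cD\,\mathbf M^*\xi+r). \tag{4.4}
$$

Given (4.4), the relation $\xi=-\mathbf Ce_y$ and the second row of (4.3) are equivalent to

$$
\begin{aligned}
\xi+c\,\mathbf MD\mathbf M^*\xi+\gamma\,\mathbf Ms&=-\mathbf Mr,\\
-(\mathbf Ms,\xi)+\alpha\gamma&=\rho .
\end{aligned}\tag{4.5}
$$

Thus (4.4) puts the solutions $(\xi,\gamma)$ of (4.5) in bijection with the solutions $e$ of (4.3).

The left-hand side of (4.5) is a bounded linear operator on the Hilbert space $L^2(Q)\oplus\mathbb R$. When it is tested with $(\xi,\gamma)$, the two terms $\pm\gamma(\mathbf Ms,\xi)$ cancel, and we obtain

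$$
\|\xi\|^2+c\,(D\mathbf M^*\xi,\mathbf M^*\xi)+\alpha\gamma^2\ \ge\ \min\{1,\alpha\}\,(\|\xi\|^2+\gamma^2).
$$

By the Lax–Milgram lemma, (4.5) has exactly one solution, and $\|\xi\|+|\gamma|\le K(|\rho|+\|r\|)$. The bound for $e$ follows from (4.4), since $|s|\le1$ and $0\le D\le1/\beta$. $\square$

The two lemmas give the main theorem.

**Theorem 4.1** *Let $d\ge1$ and $\alpha,\beta>0$. Let $x^*=(y^*,p^*,c^*)$ belong to a solution of $(P_{\rm reg})$ with $c^*>0$, or more generally let $x^*\in W$ be a zero of $\mathbf T$. Then there are $\varepsilon_0,K>0$ such that the following holds for every $x^0\in W$ with $\|x^0-x^*\|_{W^{\mathbb R}}\le\varepsilon_0$. Each Newton equation (4.1) has exactly one solution $x^{k+1}\in W^{\mathbb R}$, the iterates stay in $W$ and converge to $x^*$, and*

$$
\|x^{k+1}-x^*\|_{W^{\mathbb R}}\le K\,\eta\big(\|x^k-x^*\|_{W^{\mathbb R}}\big)\,\|x^k-x^*\|_{W^{\mathbb R}} . \tag{4.6}
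$$

*In particular, $\|x^{k+1}-x^*\|_{W^{\mathbb R}}=o\big(\|x^k-x^*\|_{W^{\mathbb R}}\big)$.*

*Proof* Suppose that $\|x^k-x^*\|_{W^{\mathbb R}}<\min\{1,c^*\}$. Then $0<c^k<c^*+1$, and in particular $x^k\in W$. Equation (4.1) is equivalent to

$$
\mathbf T'(x^k)(x^{k+1}-x^*)=\mathbf T'(x^k)(x^k-x^*)-\mathbf T(x^k).
$$

By Lemmas 4.1 and 4.2 it has exactly one solution, and (4.6) holds with $K$ independent of $x^k$.

Choose $0<\varepsilon_0<\min\{1,c^*\}$ with $K\eta(\varepsilon_0)\le1/2$. By induction, all iterates exist and satisfy (4.6) as well as $\|x^k-x^*\|_{W^{\mathbb R}}\le2^{-k}\varepsilon_0$. The last assertion follows because $\eta(\varepsilon)\to0$ as $\varepsilon\to0$. $\square$

*Remark 4.1* Theorem 4.1 contains [6, Theorem 5.1], where $\beta$ is taken small in order to ensure $c^*>0$. The conditions imposed there on the initial iterate, namely $y^0(0)=y_0$, $\partial_ty_1^0=y_2^0$ and the adjoint equation, are not needed because all affine terms cancel in Lemma 4.1. The condition $d\le4$ comes from differentiating $q\mapsto|q|_\beta$ as a map from $L^4(Q)$ to $L^2(Q)$. Only the integral of $|q|_\beta$ enters (3.1), and for this Taylor's formula suffices. As in [6], the set $\{|q^*|=\beta\}$ may have positive measure.

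*Remark 4.2* It matters that Lemma 4.2 measures $r$ in $L^2(Q)$. The corresponding estimate [6, (5.10)] is stated with a norm of the force that is dominated by the norm of $L^2(H^{-1}(\Omega))$, and in that form it fails. Indeed, let $\varphi_j$ be normalized Dirichlet eigenfunctions of $-\Delta$ with eigenvalues $\kappa_j^2\to\infty$. Put $v_j=\kappa_j^{-1}t\sin(\kappa_jt)\varphi_j$ and $e_j=((v_j,\partial_tv_j),0,0)$. Then

$$
\mathbf T'(x)e_j=\big((\chi_{\omega_o}v_j,0),\ 0,\ (0,2\cos(\kappa_jt)\varphi_j),\ 0\big)
$$

tends to zero in $L^2(P^0)\times\mathbb R\times L^2(Y^0)\times Y^1$, whereas $\|\nabla v_j\|^2\to T^3/6$. The proof above does not use that estimate, so the convergence theorem is unaffected.

## References

1. Christof, C., Wachsmuth, G.: Semismoothness for solution operators of obstacle-type variational inequalities with applications in optimal control. arXiv:2112.12018 (2021)
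2. Clason, C., Ito, K., Kunisch, K.: A minimum effort optimal control problem for elliptic PDEs. ESAIM Math. Model. Numer. Anal. **46**, 911–927 (2012)
3. Hintermüller, M., Ito, K., Kunisch, K.: The primal-dual active set strategy as a semismooth Newton method. SIAM J. Optim. **13**, 865–888 (2003)
4. Ito, K., Kunisch, K.: Lagrange Multiplier Approach to Variational Problems and Applications. SIAM, Philadelphia (2008)
5. Ito, K., Kunisch, K.: Minimal effort problems and their treatment by semismooth Newton methods. SIAM J. Control Optim. **49**, 2083–2100 (2011)
6. Kröner, A., Kunisch, K.: A minimum effort optimal control problem for the wave equation. Comput. Optim. Appl. **57**, 241–270 (2014). Statements and their numbers are quoted from the authors' manuscript.
7. Lions, J.L., Magenes, E.: Non-Homogeneous Boundary Value Problems and Applications, Vol. I. Springer, Berlin (1972)
8. Schiela, A.: A simplified approach to semismooth Newton methods in function space. SIAM J. Optim. **19**, 1417–1432 (2008)
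9. Ulbrich, M.: Semismooth Newton methods for operator equations in function spaces. SIAM J. Optim. **13**, 805–841 (2003)
10. Wachsmuth, D.: A globalized inexact semismooth Newton method for strongly convex optimal control problems. J. Nonsmooth Anal. Optim. **6**, 15574 (2026). arXiv:2503.21612
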